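\documentclass[runningheads,11pt]{llncs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Optimal Dimension Dependence for Online Pricing\\ and Allocation with Demand Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Dimension Dependence for Online Pricing and Allocation}
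\institute{}
\maketitle

\begin{abstract}
A seller repeatedly stocks $m$ supply nodes, posts one price to $n$ classes with unknown linear demand, and fills the orders through a transportation LP. Xu, Wang, Wang and Jiang bounded the regret by $\widetilde O((m^{3/2}+n)\sqrt T)$, proved a lower bound $\Omega(K\sqrt T)$ with $K=\min\{m,n\}$, and left the dimension dependence open. For convex inventory sets we achieve $O(K\sqrt{T\log(mnT)})$, in polynomial time for rational polytopes. For arbitrary compact sets we achieve $\widetilde O(K^{3/2}\sqrt T)$, and we show that regret $K^{3/2-o(1)}\sqrt T$ is unavoidable for the set $\{0,1\}^m$ when $T\ge K$. The optimal exponent of $K$ is thus $1$ for divisible stock and $3/2$ for indivisible stock. The upper bounds rest on a sensitivity inequality for stochastic transportation LPs that does not depend on the number of demand classes or on their correlation.
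\end{abstract}

\section{Introduction}
Fulfillment networks are large and often unbalanced: a few warehouses may serve thousands of regions. A seller who learns demand while pricing and stocking such a network needs to know which of its dimensions governs the cost of learning.

We study this question in the model of Xu, Wang, Wang and Jiang \cite{xu}. Each period, the seller places perishable stock at $m$ nodes and posts a price. Demand in $n$ classes responds linearly, with unknown coefficients and an unknown noise law. The seller sees the demand and serves it by solving a transportation LP. With per-coordinate quantities bounded, the OCSAA algorithm of \cite{xu} has regret $\widetilde O((m^{3/2}+n)\sqrt T)$. The lower bound proved there is $\Omega(K\sqrt T)$, where $K:=\min\{m,n\}$. The two are polynomially far apart even when $m=1$ or $n=1$.

Both terms of that upper bound reflect real obstacles. The term $n$ arises because $n$ slopes must be learned, and correlated noise can push all regression errors in the same direction. The term $m^{3/2}$ arises from estimating the value of all inventory vectors at once.

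We remove the first obstacle by matching demand \emph{distributions} across prices, where regression matches their means. After this calibration, the estimated shift of a class can be far off only if its demand is widely spread. A non-negative, widely spread demand is usually large, and limited stock cannot exhaust many large demands at once. Through LP duality we turn this observation into an error bound proportional to the total stock, with no factor of $n$.

The second obstacle can be avoided for convex inventory sets, by optimizing over the part of the stock that can ever be shipped. For indivisible stock it cannot be avoided. We construct a network in which the stock stores a codeword and the fulfillment LP decodes one of $K^{1-o(1)}$ message bits, chosen by the demand. Each bit is worth $K^{1-o(1)}$ units of revenue.

\paragraph{Main results.} For bounded per-coordinate quantities, we prove the following.
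\begin{enumerate}
\item \textbf{Convex inventory sets.} A new policy, QCPE, has regret $O(K\sqrt{T\log(mnT/\delta)})$ with probability $1-\delta$, for every horizon (Theorem~\ref{thm:main}). This matches the lower bound up to the square root of a logarithm. The policy runs in polynomial time on rational polytopes.
\item \textbf{Arbitrary inventory sets.} With a different inventory routine, QCPE has regret $\widetilde O(K^{3/2}\sqrt T)$ on every compact set (Theorem~\ref{thm:main}). This improves the main theorem of \cite{xu} in its full generality and under weaker assumptions.
\item \textbf{Indivisible stock.} For the inventory set $\{0,1\}^m$ and $T\ge K$, every policy has worst-case regret at least $K^{3/2-o(1)}\sqrt T$, even with known slopes and unlimited computation (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} gives the model. Section~\ref{sec:alg} describes the policy, Section~\ref{sec:regret} states and explains the bounds, and Section~\ref{sec:discussion} lists the remaining gaps. Complete proofs are in Appendix~\ref{app:proofs}.

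\section{Related Work}\label{sec:related}
Three lines of work bear on our results. Table~\ref{tab:compare} compares the regret bounds.

\paragraph{Pricing with inventory and allocation.}
Regret of order $\sqrt T$ is classical in parametric pricing \cite{broder,keskin}. Joint pricing and stocking has been studied with observed demand \cite{chen} and with censored demand \cite{han}. The closest work is \cite{xu}, whose bounds are the best we know of for transportation recourse. We take from it the model, the idea of translating observed demand to other prices, and the diagonal construction adapted in Theorem~\ref{thm:lower}(a).

\paragraph{Learning transportation objectives at a fixed price.}
Epstein and Ma \cite{epstein} show that $N$ samples estimate the value of all placements of $W$ units to accuracy $O(W\sqrt{m\log m/N})$. Our analysis of non-convex sets uses a bound of this type and also proves one with $n$ in place of $m$. Dvinskikh \cite{dvinskikh} applies entropic mirror descent to Wasserstein barycenters, a close relative of our convex inventory subproblem. Neither work has an unknown price response. Convex problems can be easier to optimize than to estimate uniformly \cite{shalev,feldman}, and Cheng et al.\ \cite{cheng} compare the sample complexities of general integer and continuous stochastic programs. Our separation holds within the class of bipartite matching objectives.

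\paragraph{Techniques from statistics, optimization, and coding.}
Our shift estimate is a lower confidence limit of the Kolmogorov--Smirnov type of Rao, Schuster and Littell \cite{rao}. We also use successive elimination \cite{evendar}, composite dual averaging \cite{nesterov,xiao}, online-to-batch conversion \cite{cesa}, Maurey's sampling argument \cite{pisier}, and chaining \cite{dudley}. The substitute and complement properties of assignment problems go back to Shapley \cite{shapley}. The link between locally decodable codes and slow uniform convergence is due to Bri\"et, Dvir and Gopi \cite{briet}, and encoding parities in matching sizes is familiar from streaming lower bounds \cite{bury}. Our main new ingredients are the sensitivity inequality of Lemma~\ref{lem:sens} and a near-linear-size fulfillment network that performs Reed--Muller decoding.

\begin{table}[t]
\centering
\caption{Regret with bounded per-coordinate quantities, where $K=\min\{m,n\}$. The notation $\widetilde O$ hides logarithms of $m,n,T$. The last lower bound is stated for $T\ge K$.}
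\label{tab:compare}
\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Work & Inventory sets & Upper bound & Lower bound\\
\midrule
Xu et al.\ \cite{xu} & convex or arbitrary & $\widetilde O((m^{3/2}+n)\sqrt T)$ & $\Omega(K\sqrt T)$\\
This paper & convex & $O(K\sqrt{T\log(mnT)})$ & $\Omega(K\sqrt T)$, as in \cite{xu}\\
This paper & arbitrary & $\widetilde O(K^{3/2}\sqrt T)$ & $K^{3/2-o(1)}\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}
Vector inequalities, minima $\wedge$ and maxima $\vee$ are coordinatewise. Logarithms are natural.

\subsection{Model and regret criterion}
The seller knows a non-empty compact inventory set $\cI\subseteq\R_+^m$, a price interval $\cP=[\underline p,\overline p]$ with $0\le\underline p<\overline p$, stocking costs $\gamma\in\R_+^m$, and shipping costs $C_{ij}\ge0$. The fulfillment profit from stock $I\in\R_+^m$ and demand $D\in\R_+^n$ is
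\begin{equation}\label{eq:primal}
f_p(I,D):=\max_{X\ge0}\Big\{\sum_{i,j}(p-C_{ij})X_{ij}:\ \sum_jX_{ij}\le I_i\ \ \forall i,\quad \sum_iX_{ij}\le D_j\ \ \forall j\Big\}.
\end{equation}
This is $-g(I,p,D)$ in the notation of \cite{xu}. In round $t$ the seller picks $(I_t,p_t)\in\cI\times\cP$ and then observes $Y_t=a-bp_t+\xi_t$. The vectors $a\in\R^n$ and $b\in\R_+^n$ and the law of the noise are unknown. Write $D(p):=a-bp+\xi$, where $\xi$ is a fresh copy of the noise. The loss and the regret are
\[
Q(I,p):=\ip{\gamma}{I}-\E f_p(I,D(p)),\qquad
R_T:=\sum_{t=1}^T\big(Q(I_t,p_t)-Q^\star\big),
\]
where $Q^\star:=\min_{\cI\times\cP}Q$. We also put $V(p):=\min_{I\in\cI}Q(I,p)$.

\subsection{Assumptions}
\begin{assumption}[Noise]\label{ass:noise}
The vectors $\xi_t$ are i.i.d., and $\xi_t$ is independent of the history and of the round-$t$ action. Its coordinates may be arbitrarily dependent.
\end{assumption}

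\begin{assumption}[Non-negative demand]\label{ass:demand}
There is a known $\overline D\in(0,\infty]^n$ such that $0\le D(p)\le\overline D$ almost surely for all $p\in\cP$.
\end{assumption}

The amount shipped in one round is at most the \emph{throughput}
\[
W:=\min\Big\{\max_{I\in\cI}\norm I_1,\ \sum_j\overline D_j\Big\},
\]
which we take to be positive.

\subsection{Discussion of the assumptions}
The assumptions of \cite{xu} imply ours: their envelopes $\norm{(a_j,b_j)}_2\le S$ and $|\xi_j|\le M_j$ give $\overline D_j=S+M_j$. With bounded per-coordinate capacities and envelopes, $W=O(K)$. We need no bound on the slopes. Since $\overline D_j=\infty$ is allowed, we need no moment condition either.

\subsection{A simple example of accumulating regression errors}
\begin{example}\label{ex:regression}
Let $m=1$, $I=1$, $p=1$ and $C=0$. Suppose that all $n$ demands equal the same fair Bernoulli variable. Overestimating each demand by $h>0$ raises the expected profit by $\frac12\min\{1,nh\}$.
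\end{example}
With this noise, least squares on $N$ samples makes the same error, of order $N^{-1/2}$, in every class. The value error can therefore be of order $\min\{1,n/\sqrt N\}$ although $W=1$. Yet any such shift moves an atom of mass $1/2$, so it is easy to detect from distribution functions. Lemma~\ref{lem:sens} shows that, for every non-negative demand law, a shift that is hard to detect has little effect on profit.

\section{Algorithm: QCPE}\label{sec:alg}
\emph{Quantile-Calibrated Price Elimination} (QCPE) keeps a set of active prices, each with a recommended inventory. It posts only the lowest and the highest active price, and evaluates the others by interpolation.

\paragraph{Units and parameters.}
Divide prices and unit costs by $\overline p$, and divide quantities by $W$. This divides the regret by $\overline pW$. We therefore assume $\overline p=W=1$ in the algorithm, in Lemmas~\ref{lem:lp}--\ref{lem:inv}, and in Proposition~\ref{prop:band}. For $\delta\in(0,1)$ set
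\begin{equation}\label{eq:kappa}
\Lambda:=\log\frac{6mnT^2}{\delta},\qquad
\kappa:=\begin{cases}1&\text{if $\cI$ is convex,}\\ \min\{\sqrt m,\ \sqrt n\log^{3/2}(eT)\}&\text{otherwise.}\end{cases}
\end{equation}
For $k\ge0$ put $N_k:=4^k$, $\eps_k:=\sqrt{\Lambda/N_k}$ and $r_k:=40\kappa\eps_k$. Within epoch $k$ we abbreviate $N=N_k$ and $\eps=\eps_k$.

\paragraph{Quantile calibration.}
Let $p^-\le p^+$ be the extreme active prices, and put
\[
Z:=D(p^+),\qquad\theta:=b(p^+-p^-),\qquad\lambda(p):=\frac{p^+-p}{p^+-p^-},
\]
with $\lambda(p):=0$ if $p^+=p^-$. Every active price satisfies $\lambda(p)\in[0,1]$ and $D(p)=Z+\lambda(p)\theta$. Let $\widehat F_j^-$ and $\widehat F_j^+$ be the empirical distribution functions of class $j$ from $N$ rounds at $p^-$ and $N$ rounds at $p^+$. Define
\begin{equation}\label{eq:shift}
\widehat\theta_j:=\min\big\{x\ge0:\ \widehat F_j^+(z)\le\widehat F_j^-(z+x)+2\eps\ \text{ for all }z\in\R\big\}.
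\end{equation}
Write $Y^\pm_{(i)}$ for the order statistics of the two samples, and let $i_0=\lfloor2\eps N\rfloor$. The constraint says that $x\ge Y^-_{(i-i_0)}-Y^+_{(i)}$ for all $i_0<i\le N$. Hence the minimum exists and is found by sorting.

\paragraph{Counterfactual scenarios.}
The policy spends $N$ more rounds at $p^+$ and observes $Z^1,\dots,Z^N$. For each active $p$ it forms the scenarios $D^s:=Z^s+\lambda(p)\widehat\theta$. Given $\widehat\theta$, these are i.i.d.\ samples for the surrogate loss
\[
Q_k(I,p):=\ip\gamma I-\E_Z f_p\big(I,Z+\lambda(p)\widehat\theta\big).
\]
An inventory routine turns them into an inventory $\widehat I_k(p)$ and a value $\widehat V_k(p)$.

\paragraph{Inventory routine for convex sets.}
We pair the purchased stock $I$ with a usable part $y$, and regularize only $y$. Let
\[
\cZ:=\{(I,y):I\in\cI,\ 0\le y\le I,\ \norm y_1\le1\},\qquad
\psi(y):=\log(m+1)+\sum_{i=0}^my_i\log y_i,
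\]
where $y_0:=1-\norm y_1$. For $s=1,\dots,N$, choose $(I^s,y^s)\in\cZ$ that minimizes
\begin{equation}\label{eq:ftrl}
\Phi_s(I,y):=s\ip\gamma I-\sum_{l<s}\ip{u^l}{y}+\psi(y)/\eps
\end{equation}
up to additive error $\eps$. Then let $u^s\in[0,1]^m$ be optimal dual prices of the supply constraints in $f_p(y^s,D^s)$. Return
\[
\widehat I_k(p):=\frac1N\sum_sI^s,\qquad
\widehat V_k(p):=\frac1N\sum_s\big(\ip\gamma{I^s}-f_p(y^s,D^s)\big).
\]

\paragraph{Inventory routine for other sets.}
Return a minimizer and the minimum value over $\cI$ of the sample-average approximation (SAA) $\ip\gamma I-\frac1N\sum_sf_p(I,D^s)$.

\begin{algorithm}[ht]
\caption{QCPE (stopped after $T$ rounds)}\label{alg:main}
\begin{algorithmic}[1]
\State $\cA_1\gets\{\underline p+i(\overline p-\underline p)/\lceil\sqrt T\rceil:\ i=0,\dots,\lceil\sqrt T\rceil-1\}$.
\State For every $p\in\cA_1$, take $\widehat I_0(p)\in\argmin_{I\in\cI}\ip\gamma I$.
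\For{$k=1,2,\dots$}
\State $p^-\gets\min\cA_k$ and $p^+\gets\max\cA_k$.
\State Play $(\widehat I_{k-1}(p^-),p^-)$ and $(\widehat I_{k-1}(p^+),p^+)$ for $N_k$ rounds each.
\State Compute $\widehat\theta$ by \eqref{eq:shift}.
\State Play $(\widehat I_{k-1}(p^+),p^+)$ for $N_k$ more rounds to obtain the scenarios.
\State For every $p\in\cA_k$, compute $\widehat I_k(p)$ and $\widehat V_k(p)$ by the inventory routine.
\State $\cA_{k+1}\gets\{p\in\cA_k:\widehat V_k(p)\le\min_{p'\in\cA_k}\widehat V_k(p')+2r_k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Polynomial-time implementation]\label{prop:poly}
Suppose that the known data are rational and that $\cI$ is a polytope given by linear inequalities. In the real-arithmetic model, QCPE runs in time polynomial in $T,m,n$ and the encoding length of the data.
\end{proposition}

\section{Regret Analysis}\label{sec:regret}
Our main theorem bounds the regret in terms of the throughput.

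\begin{theorem}[High-probability regret]\label{thm:main}
Under Assumptions~\ref{ass:noise} and~\ref{ass:demand}, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ QCPE satisfies
\[
R_T\le1300\,\kappa\,\overline p\,W\sqrt{T\log\frac{6mnT^2}{\delta}}.
\]
Here $\kappa=1$ if $\cI$ is convex, and $\kappa=\min\{\sqrt m,\sqrt n\log^{3/2}(eT)\}$ otherwise.
\end{theorem}
If $T$ is unknown, restart on blocks of length $2^i$ with failure probability $\delta/(2(i+1)^2)$, for $i\ge0$. This changes only the constant.

\paragraph{Proof overview.}
We first show that the surrogate loss is within $O(\eps_k)$ of the true loss at all active prices. We then show that the inventory routine solves the surrogate problem to accuracy $O(\kappa\eps_k)$. Every action that survives elimination is therefore $O(\kappa\eps_k)$-optimal.

\begin{lemma}[LP structure]\label{lem:lp}
Let $p\in\cP$.
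\begin{enumerate}
\item[(a)] The function $f_p$ is non-decreasing, concave and $1$-Lipschitz in $\ell_1$. With $w=\min\{\norm I_1,\norm D_1\}$, we have $0\le f_p(I,D)\le w$, and $f_{p'}(I,D)\ge f_p(I,D)-(p-p')w$ for $p'\le p$.
\item[(b)] If $0\le D\le D'$ and $h\ge0$, then $f_p(I,D'+h)-f_p(I,D')\le f_p(I,D+h)-f_p(I,D)$.
\item[(c)] For each $I\in\cI$ there is $y$ with $(I,y)\in\cZ$ such that $f_p(y,D)=f_p(I,D)$ for all $0\le D\le\overline D$.
\end{enumerate}
\end{lemma}
\emph{Sketch.} Parts (b) and (c) follow by taking minima and maxima of dual solutions. In (c), one can take $y=I$ or the stock used against the largest possible demand.

\begin{lemma}[Quantile calibration]\label{lem:cal}
Given the history before epoch $k$, the following holds with probability at least $1-4ne^{-\Lambda}$. The vector $h:=\theta-\widehat\theta$ is non-negative, and $\Prob_Z(Z_j<sh_j)\le4s\eps_k$ for every class $j$ and integer $s\ge1$.
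\end{lemma}
\emph{Sketch.} A shift by $h_j$ went undetected, so $Z_j$ has little mass in each interval of length $h_j$. It has no mass below zero.

\begin{lemma}[Dimension-free sensitivity]\label{lem:sens}
Let $Z$ be any random vector in $\R_+^n$, let $h\in\R_+^n$, and let $\alpha>0$. Suppose that $\Prob(Z_j<sh_j)\le s\alpha$ for every $j$ and every integer $s\ge1$. Then, for all $y\in\R_+^m$ and $p\in\cP$,
\[
\E\big[f_p(y,Z+h)-f_p(y,Z)\big]\le5\alpha\norm y_1.
\]
\end{lemma}
\emph{Sketch.} Raising $Z$ to $Z\vee h$ gains at most $\alpha\norm y_1$. After this, the gain is at most $\sum_jh_j\E v_j$, where $v_j$ is the dual price of class $j$. The hypothesis bounds $h_j\Prob(v_j>\tau)$ by $4\alpha$ times the mean flow into $j$ given $v_j>\tau$. Complementary slackness lets us condition the flow on each arc $(i,j)$ on the dual price of node $i$ instead. After integration over $\tau$ the conditioning does not depend on $j$, and the flows out of $i$ add up to at most $y_i$.

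\begin{lemma}[Plug-in error]\label{lem:plug}
On the event of Lemma~\ref{lem:cal}, for all $I\in\cI$ and $p\in\cA_k$,
\[
0\le Q_k(I,p)-Q(I,p)\le20\eps_k.
\]
\end{lemma}
\emph{Sketch.} Apply Lemma~\ref{lem:sens} to the usable part of $I$.

\begin{lemma}[Inventory routine]\label{lem:inv}
Condition on the history through the computation of $\widehat\theta$, and suppose that the event of Lemma~\ref{lem:cal} holds. For each $p\in\cA_k$, with probability at least $1-2e^{-\Lambda}$,
\[
Q_k(\widehat I_k(p),p)-20\kappa\eps_k\le\widehat V_k(p)\le\min_{I\in\cI}Q_k(I,p)+20\kappa\eps_k.
\]
\end{lemma}
\emph{Sketch.} For convex sets, $y$ lies in a simplex and the dual prices lie in $[0,1]$, so dual averaging pays only $\sqrt{\log(m+1)}$. For other sets we cover the functions $f_p(y,\cdot)$, either directly or by sparsifying $y$, and apply chaining.

\begin{proposition}[Confidence band]\label{prop:band}
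With probability at least $1-\delta$, for every completed epoch $k$ and every $p\in\cA_k$,
\[
Q(\widehat I_k(p),p)-r_k\le\widehat V_k(p)\le V(p)+r_k.
\]
\end{proposition}

\paragraph{Proof roadmap for Theorem~\ref{thm:main}.}
On this event the best grid price is never eliminated, and each action of epoch $k$ is within $4r_{k-1}$ of its value. The grid costs at most $T^{-1/2}$ per round, because rounding a price down does not reduce demand. Summing over rounds gives the theorem.

\paragraph{Minimax optimality in $m$ and $n$.}
Call an instance \emph{unit-scale} if $\cI\subseteq[0,1]^m$, $\cP=[0,1]$, all $\gamma_i$ and $C_{ij}$ lie in $[0,1]$, and $\overline D_j=2$. Then $W\le2K$. The hard instances below also satisfy the assumptions of \cite{xu} with constant envelopes.

\begin{theorem}[Lower bounds]\label{thm:lower}
For each of the following cases there is a family of unit-scale instances with common known data and all slopes equal to $1/40$, such that every policy satisfies the stated bound on some member.
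\begin{enumerate}
\item[(a)] For $\cI=[0,1]^m$ and all $m,n,T\ge1$: $\ \E R_T\ge K\sqrt T/64$.
\item[(b)] For $\cI=\{0,1\}^m$, all $m,n\ge K_0$ and all $T\ge1$:
\[
\E R_T\ge e^{-c\sqrt{\log K\log\log K}}\;K\sqrt{T\min\{K,T\}}.
\]
\end{enumerate}
Here $c$ and $K_0$ are universal constants.
\end{theorem}
\emph{Proof idea.} Part (a) is the diagonal construction of \cite{xu}, with a base demand added so that the slope need not shrink with $T$.

For (b), each message bit of a Reed--Muller codeword is the parity of the other codeword entries on any line through the position of that bit. We build a bipartite graph in which the stocked nodes specify the word and the demanded classes specify a position and a label. Vertex-disjoint paths compute the parities along all lines in parallel. A path contributes one extra sale exactly when its parity equals the label. The seller must therefore predict noisy labels at $K^{1-o(1)}$ positions, with $K^{1-o(1)}$ sales at stake and at most one label revealed per round.

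\begin{corollary}[Dependence on $m$ and $n$]\label{cor:minimax}
Over unit-scale instances with convex inventory sets, the minimax expected regret lies between $K\sqrt T/64$ and $O(K\sqrt{T\log(2mnT)})$. Over all unit-scale instances, it lies between $K^{1-o(1)}\sqrt{T\min\{K,T\}}$ and $\widetilde O(K\sqrt{T\min\{K,T\}})$.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:discussion}
Up to logarithms, the cost of learning depends only on the smaller side of the network. Its exponent is $1$ for convex inventory sets and $3/2$ in general. The lower bounds hold with known slopes, so learning the slopes does not change either exponent.

Two lower-order gaps remain: a factor $\sqrt{\log(mnT)}$ in the convex case, and a factor $K^{o(1)}$ times logarithms in the general case. For non-convex sets the policy needs an SAA minimizer, and we make no claim about its running time. As in \cite{xu}, we rely on uncensored observations and on a price that translates the demand distribution.

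\appendix
\section{Proof Details}\label{app:proofs}
Sections~\ref{app:lp}--\ref{app:poly} use the units $\overline p=W=1$. All optimizers are selected by fixed measurable rules. Note that $\Lambda\ge\max\{1,\log(m+1)\}$ and $\kappa\ge1$.

\subsection{Proof of Lemma~\ref{lem:lp}}\label{app:lp}
Write $f=f_p$ and $w_{ij}=p-C_{ij}\le1$. By LP duality,
\begin{equation}\label{eq:dual}
f(I,D)=\min\big\{\ip uI+\ip vD:\ u\in[0,1]^m,\ v\in[0,1]^n,\ u_i+v_j\ge w_{ij}\ \ \forall i,j\big\}.
\end{equation}
The upper bounds on $u$ and $v$ lose nothing, because truncating a feasible dual solution at $1$ keeps it feasible.

(a) Monotonicity, concavity and the Lipschitz bound follow from \eqref{eq:dual}. The zero flow is feasible in \eqref{eq:primal}, and every feasible flow ships at most $w$ units. This gives the bounds on $f$. Evaluating an optimal flow for $p$ at the price $p'$ gives the last claim.

(b) If $(u,v)$ and $(u',v')$ are feasible in \eqref{eq:dual}, so are $(u\vee u',v\wedge v')$ and $(u\wedge u',v\vee v')$. Take $(u,v)$ optimal for $(I,D+h)$ and $(u',v')$ optimal for $(I,D')$. Use the first combination for $(I,D'+h)$ and the second for $(I,D)$:
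\begin{align*}
f(I,D'+h)+f(I,D)&\le\ip{u+u'}I+\ip{v+v'}D+\ip{v\wedge v'}{D'-D+h}\\
&\le\ip{u+u'}I+\ip{v+v'}D+\ip{v'}{D'-D}+\ip vh\\
&=f(I,D+h)+f(I,D').
\end{align*}

(c) If $\norm I_1\le1$, take $y=I$. Otherwise $\sum_j\overline D_j=W=1$. Let $y$ be the vector of row sums of an optimal flow for $(I,\overline D)$. Then $(I,y)\in\cZ$ and $f(y,\overline D)=f(I,\overline D)$. For $0\le D\le\overline D$, take $(u,v)$ optimal for $(I,\overline D)$ and $(u',v')$ optimal for $(y,D)$. Use the first combination for $(y,\overline D)$ and the second for $(I,D)$:
\begin{align*}
f(y,\overline D)+f(I,D)&\le\ip{u+u'}y+\ip{u\wedge u'}{I-y}+\ip{v+v'}D+\ip{v\wedge v'}{\overline D-D}\\
&\le f(I,\overline D)+f(y,D).
\end{align*}
Hence $f(I,D)\le f(y,D)$. Monotonicity gives equality. \qed

\subsection{Proof of Lemma~\ref{lem:cal}}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical distribution function of $N$ i.i.d.\ real variables is uniformly within $\eps$ of the true one, except with probability at most $2e^{-2N\eps^2}$. Given the past, each of the $2n$ samples is i.i.d. So all $2n$ bounds hold with probability at least $1-4ne^{-\Lambda}$. Assume that they do.

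Let $F$ be the distribution function of $Z_j$. That of $D_j(p^-)$ is $F(\cdot-\theta_j)$. For all $z$,
\[
\widehat F_j^+(z)\le F(z)+\eps\le\widehat F_j^-(z+\theta_j)+2\eps.
\]
Thus $\theta_j$ is feasible in \eqref{eq:shift}, and $h_j\ge0$. Feasibility of $\widehat\theta_j$ gives
\[
F(z)\le\widehat F_j^+(z)+\eps\le\widehat F_j^-(z+\widehat\theta_j)+3\eps\le F(z-h_j)+4\eps.
\]
For $z<sh_j$, apply this $s$ times. Since $Z_j\ge0$, we get $F(z)\le F(z-sh_j)+4s\eps=4s\eps$. Now let $z\uparrow sh_j$. \qed

\subsection{Proof of Lemma~\ref{lem:sens}}
Write $f(\cdot)=f_p(y,\cdot)$ and $Z':=Z\vee h$. By monotonicity,
\begin{equation}\label{eq:split}
f(Z+h)-f(Z)\le\big[f(Z')-f(Z)\big]+\big[f(Z'+h)-f(Z')\big].
\end{equation}

\paragraph{The first bracket.}
Since $Z'-Z=h-Z\wedge h$, Lemma~\ref{lem:lp}(b) gives $f(Z')-f(Z)\le f(h)-f(Z\wedge h)$. Let $X^0$ be an optimal flow for the deterministic demand $h$. Deleting its columns $j$ with $Z_j<h_j$ yields a feasible flow for $Z\wedge h$. Each deleted unit earned at most $1$, so
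\begin{equation}\label{eq:first}
\E\big[f(Z')-f(Z)\big]\le\sum_{i,j}X^0_{ij}\Prob(Z_j<h_j)\le\alpha\norm y_1.
\end{equation}

\paragraph{A bound on conditional means.}
We define the conditional expectation given a null event to be zero. We claim that every event $B$ satisfies
\begin{equation}\label{eq:cond}
h_j\Prob(B)\le4\alpha\,\E[Z'_j\mid B].
\end{equation}
We may assume $h_j>0$ and $\Prob(B)>0$. For all real $x>0$ we have $\Prob(Z'_j<xh_j)\le2\alpha x$: the probability is zero if $x\le1$, and it is at most $\lceil x\rceil\alpha$ otherwise. Therefore
\[
\E[Z'_j\mathbf 1_B]=h_j\int_0^\infty\Prob\big(B\cap\{Z'_j\ge xh_j\}\big)\,dx
\ge h_j\int_0^\infty\big(\Prob(B)-2\alpha x\big)_+dx=\frac{h_j\Prob(B)^2}{4\alpha},
\]
which is \eqref{eq:cond}.

\paragraph{The second bracket.}
Let $X$ and $(u,v)$ be optimal primal and dual solutions for $(y,Z')$. These are random. By \eqref{eq:dual},
\begin{equation}\label{eq:super}
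f(Z'+h)-f(Z')\le\sum_jh_jv_j.
\end{equation}
Fix $j$ and $\tau\ge0$, and consider the events
\[
B:=\{v_j>\tau\},\qquad A_i:=\{u_i<w_{ij}-\tau\}.
\]
Dual feasibility gives $A_i\subseteq B$. Complementary slackness gives two further facts. First, $Z'_j=\sum_iX_{ij}$ on $B$. Second, $X_{ij}>0$ forces $u_i+v_j=w_{ij}$, so $X_{ij}=0$ on $B\setminus A_i$. Hence $\E[X_{ij}\mathbf 1_B]=\E[X_{ij}\mathbf 1_{A_i}]$, and so $\E[X_{ij}\mid B]\le\E[X_{ij}\mid A_i]$. With \eqref{eq:cond}, this yields
\[
h_j\Prob(v_j>\tau)\le4\alpha\sum_i\E[X_{ij}\mid u_i<w_{ij}-\tau].
\]
Integrate over $\tau\ge0$, and substitute $x=w_{ij}-\tau$ in the $i$th term. We have $w_{ij}\le1$, and the event $\{u_i<x\}$ is empty for $x\le0$. Thus
\[
h_j\E v_j\le4\alpha\sum_i\int_0^1\E[X_{ij}\mid u_i<x]\,dx.
\]
The conditioning events no longer depend on $j$. Summing over $j$ and using $\sum_jX_{ij}\le y_i$ gives $\sum_jh_j\E v_j\le4\alpha\norm y_1$. Together with \eqref{eq:split}, \eqref{eq:first} and \eqref{eq:super}, this proves the lemma. \qed

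\subsection{Proof of Lemma~\ref{lem:plug}}
Put $\widetilde D:=Z+\lambda(p)\widehat\theta$. Almost surely,
\begin{equation}\label{eq:order}
0\le Z\le\widetilde D\le\widetilde D+\lambda(p)h=D(p)\le\overline D.
\end{equation}
Monotonicity gives $Q_k(I,p)\ge Q(I,p)$. Take $y$ from Lemma~\ref{lem:lp}(c). By Lemma~\ref{lem:lp}(b), monotonicity, and Lemma~\ref{lem:sens} with $\alpha=4\eps$,
\begin{align*}
Q_k(I,p)-Q(I,p)&=\E\big[f_p(y,\widetilde D+\lambda(p)h)-f_p(y,\widetilde D)\big]\\
&\le\E\big[f_p(y,Z+h)-f_p(y,Z)\big]\le20\eps.
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}
Write $f=f_p$. Under the conditioning, $D^1,\dots,D^N$ are i.i.d.\ copies of $\widetilde D$. By \eqref{eq:order}, Lemma~\ref{lem:lp}(c) applies to them.

\subsubsection*{Convex inventory sets.}
On the convex set $\cZ$ we have $0\le\psi\le\log(m+1)$. Pinsker's inequality gives
\[
\psi\big(\tfrac{y+y'}2\big)\le\tfrac12\psi(y)+\tfrac12\psi(y')-\tfrac18\norm{y-y'}_1^2.
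\]
Fix $(I,y)\in\cZ$ and let $d=\norm{y-y^s}_1$. At the midpoint of $(I,y)$ and $(I^s,y^s)$, the value of $\Phi_s$ is at least $\Phi_s(I^s,y^s)-\eps$. Hence
\[
\Phi_s(I,y)\ge\Phi_s(I^s,y^s)-2\eps+\frac{d^2}{4\eps}.
\]
Also $\ip{u^s}{y-y^s}\le d\le\eps+d^2/(4\eps)$. Therefore
\begin{equation}\label{eq:step}
\Phi_s(I,y)-\ip{u^s}y\ge\Phi_s(I^s,y^s)-\ip{u^s}{y^s}-3\eps.
\end{equation}
Let $\mu_s$ be the minimum over $\cZ$ of $s\ip\gamma I-\sum_{l\le s}\ip{u^l}y+\psi(y)/\eps$. Then $\mu_0\ge0$ and $\Phi_s(I^s,y^s)\ge\mu_{s-1}+\ip\gamma{I^s}$. So \eqref{eq:step} gives
\[
\mu_s\ge\mu_{s-1}+\ip\gamma{I^s}-\ip{u^s}{y^s}-3\eps.
\]
Sum over $s$, and use $\psi/(N\eps)\le\Lambda/(N\eps)=\eps$. For every $(I,y)\in\cZ$ we obtain
\[
\frac1N\sum_s\big(\ip\gamma{I^s-I}+\ip{u^s}{y-y^s}\big)\le4\eps.
\]
By \eqref{eq:dual}, $f(y,D^s)-f(y^s,D^s)\le\ip{u^s}{y-y^s}$. Consequently
\[
\widehat V_k(p)\le\ip\gamma I-\frac1N\sum_sf(y,D^s)+4\eps.
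\]
Choose $I$ to minimize $Q_k(\cdot,p)$, and take $y$ from Lemma~\ref{lem:lp}(c). The terms $f(y,D^s)$ lie in $[0,1]$. By Hoeffding's inequality, $\widehat V_k(p)\le\min_IQ_k(I,p)+5\eps$ except with probability $e^{-2\Lambda}$.

For the other direction, $y^s$ is determined by $D^1,\dots,D^{s-1}$, and $f(y^s,D^s)\in[0,1]$. By the Azuma--Hoeffding inequality, except with probability $e^{-2\Lambda}$,
\[
\widehat V_k(p)+\eps\ge\frac1N\sum_s\big(\ip\gamma{I^s}-\E_{\widetilde D}f(y^s,\widetilde D)\big)\ge\frac1N\sum_sQ_k(I^s,p)\ge Q_k(\widehat I_k(p),p).
\]
The last two steps use $y^s\le I^s$ and the convexity of $Q_k(\cdot,p)$.

\subsubsection*{Other inventory sets.}
Let $\cH:=\{f(y,\cdot):y\ge0,\ \norm y_1\le1\}$, with the supremum norm on $\R_+^n$. By Lemma~\ref{lem:lp}(c), it suffices to show that all sample means over $\cH$ are within $20\kappa\eps$ of their expectations.

\paragraph{Two covering bounds.}
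Let $l\ge1$ and $\tau=2^{-l}$. We claim that $\cH$ has a $\tau$-net of size at most $e^{H_l}$, for either of the choices
\[
H_l=3ml\qquad\text{and}\qquad H_l=5nl4^l\Lambda.
\]
The first follows from the Lipschitz bound, because any subset of the $\ell_1$ unit ball has a $\tau$-net of size at most $(1+2/\tau)^m\le8^{ml}$.

For the second, put $\chi_i(v):=\max_j(w_{ij}-v_j)_+$ for $v\in[0,1]^n$, and $\chi_0:=0$. These functions take values in $[0,1]$ and are $1$-Lipschitz in $\ell_\infty$. By \eqref{eq:dual}, $f(y,D)=\min_v\{\ip vD+\sum_iy_i\chi_i(v)\}$. Hence
\begin{equation}\label{eq:sparse}
\sup_D|f(y,D)-f(y',D)|\le\sup_{v\in[0,1]^n}\Big|\sum_i(y_i-y'_i)\chi_i(v)\Big|.
\end{equation}
Draw $J=5nl4^l$ independent indices from the probability vector $(y_0,\dots,y_m)$, and let $y'_i$ be the empirical frequency of $i$. Partition $[0,1]^n$ into $2^{(l+1)n}$ cubes of side $\tau/2$. At each center, the sum in \eqref{eq:sparse} exceeds $\tau/2$ in absolute value with probability at most $2e^{-J\tau^2/2}=2e^{-5nl/2}$. These probabilities total at most $(8e^{-5/2})^{nl}<1$, so some outcome $y'$ works at every center. Moving from a center to another point of its cube changes the sum by at most $2\cdot\tau/4$. Thus \eqref{eq:sparse} is at most $\tau$. There are at most $(m+1)^J\le e^{J\Lambda}$ possible outcomes, which proves the claim.

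\paragraph{Chaining.}
Fix one choice of $H_l$. Let $\cH_l$ be the corresponding nets, and let $\cH_0=\{0\}$. For $g\in\cH$, let $g_l$ be a nearest element of $\cH_l$. Then
\[
g=(g-g_k)+\sum_{l=1}^k(g_l-g_{l-1}).
\]
At level $l$ there are at most $e^{2H_l}$ differences, each bounded by $3\cdot2^{-l}$. Put $x_l=2H_l+\Lambda+l$. By Hoeffding's inequality, all their sample means are within $3\cdot2^{-l}\sqrt{2x_l/N}$ of their expectations, except with probability $2e^{-\Lambda-l}$. These probabilities sum to at most $2e^{-\Lambda}$. The remainder $g-g_k$ contributes at most $2\cdot2^{-k}\le2\eps$.

For the first choice, $x_l\le8ml\Lambda$. Since $\sum_{l\ge1}2^{-l}\sqrt l\le\sqrt2$, the total deviation is at most $(2+12\sqrt{2m})\eps\le20\sqrt m\,\eps$. For the second choice, $x_l\le11nl4^l\Lambda$, and the total is at most $(2+3\sqrt{22n}\,k^{3/2})\eps\le20\sqrt n\,k^{3/2}\eps$. A completed epoch has $4^k\le T$, so $k\le\log(eT)$. Use the choice that attains the minimum in \eqref{eq:kappa}. \qed

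\subsection{Proofs of Proposition~\ref{prop:band} and Theorem~\ref{thm:main}}
There are at most $T$ completed epochs and at most $T$ grid prices. All events of Lemmas~\ref{lem:cal} and~\ref{lem:inv} therefore hold except with probability $T(4n+2T)e^{-\Lambda}\le\delta$. Combining them with Lemma~\ref{lem:plug} and $20\eps_k+20\kappa\eps_k\le r_k$ proves Proposition~\ref{prop:band}.

Assume this event. It implies $|\widehat V_k(p)-V(p)|\le r_k$ for all $p\in\cA_k$. Let $p^\circ$ minimize $V$ over $\cA_1$. Every price has a grid point at most $T^{-1/2}$ below it, and demand there is at least as large. By Lemma~\ref{lem:lp}(a), $V(p^\circ)\le Q^\star+T^{-1/2}$.

If $p^\circ\in\cA_k$, then $\widehat V_k(p^\circ)\le V(p)+r_k\le\widehat V_k(p)+2r_k$ for every $p\in\cA_k$. So $p^\circ$ is never eliminated. Each $p\in\cA_{k+1}$ satisfies
\[
Q(\widehat I_k(p),p)\le\widehat V_k(p)+r_k\le\widehat V_k(p^\circ)+3r_k\le Q^\star+T^{-1/2}+4r_k.
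\]
Hence each round of epoch $k\ge2$ has regret at most $T^{-1/2}+4r_{k-1}$. The same holds for $k=1$, since a cheapest inventory has regret at most $W=1\le4r_0$.

If round $t$ lies in epoch $k$, then $t\le3\sum_{l=1}^k4^l<4^{k+1}$, and so $\eps_{k-1}\le4\sqrt{\Lambda/t}$. Therefore
\[
R_T\le\sqrt T+640\kappa\sqrt\Lambda\sum_{t=1}^Tt^{-1/2}\le1300\kappa\sqrt{\Lambda T}.
\]
Restoring the units multiplies this bound by $\overline pW$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}
Besides sorting and one initial LP, the policy solves at most $T\lceil\sqrt T\rceil$ transportation LPs and equally many problems \eqref{eq:ftrl}. Each of the latter minimizes an explicit continuous convex function over the rational polytope $\cZ\subseteq\R^{2m}$. The permitted error is $\eps\ge T^{-1/2}$, and
\[
|\Phi_s|\le T\max_{I\in\cI}\ip\gamma I+T+\sqrt T\log(m+1).
\]
Run the ellipsoid method \cite{gls} in the affine hull of $\cZ$. Use gradient cuts at relative interior points and constraint cuts elsewhere. This finds a feasible $\eps$-minimizer in a number of steps polynomial in the encoding length of $\cZ$ and in $\log(2+\max_\cZ|\Phi_s|/\eps)$. \qed

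\subsection{Proof of Theorem~\ref{thm:lower}}
We return to the original units. Both families have $\cP=[0,1]$ and
\[
D(p)=Z+\tfrac1{40}(1-p)\mathbf 1,\qquad Z\in[0,1]^n.
\]
This is the linear model with $b_j=1/40$, $a_j=\E Z_j+1/40$ and centered noise $\xi=Z-\E Z$. Observing demand is equivalent to observing $Z$, whatever the action.

We use the following form of Assouad's argument \cite{tsybakov}.

\begin{lemma}\label{lem:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^d$, be laws of $Z$ with $\mathrm{KL}(P_\omega\|P_{\omega'})\le1/(4T)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Suppose that a map $\phi:\cI\to[0,1]^d$ satisfies $Q_\omega(I,p)-Q_\omega^\star\ge\rho\norm{\phi(I)-\omega}_1$ for all $\omega,I,p$. Then every policy has $\max_\omega\E_\omega R_T\ge\rho dT/4$.
\end{lemma}
\begin{proof}
Let $\omega$ and $\omega'$ differ only at $s$, with $\omega_s=0$. By Pinsker's inequality, the two laws of the history before round $t\le T$ are within $\sqrt{1/8}<1/2$ in total variation. Hence $\E_\omega\phi_s(I_t)+\E_{\omega'}[1-\phi_s(I_t)]\ge1/2$. So $\E_\omega|\phi_s(I_t)-\omega_s|$ is at least $1/4$ on average over $\omega$. Sum over $s$ and $t$. \qed
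\end{proof}
For $0<\eta\le1/2$, the KL divergence between Bernoulli laws with means $(1\pm\eta)/2$ is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$.

\subsubsection*{Part (a): divisible stock.}
Let $\gamma_i=1/2$ for all $i$. Let $C_{jj}=0$ for $j\le K$, and let all other shipping costs be $1$. Put $\eta=1/(4\sqrt T)$. Under $P_\omega$, the coordinates $Z_1,\dots,Z_K\in\{1/2,1\}$ are independent, with $\Prob(Z_j=1)=(1+(2\omega_j-1)\eta)/2$. The other coordinates are zero. Neighboring laws have divergence at most $1/(4T)$.

For $j\le K$ we have $D_j(p)\le(2-p)Z_j$. Since $p(2-p)\le1$, the expected profit of pair $j$ is at most
\[
\E\min\{I_j,Z_j\}-\frac{I_j}2\le\frac14+\frac{(2\omega_j-1)\eta}{4}\,\phi_j(I),\qquad\phi_j(I):=(2I_j-1)_+.
\]
The action with $p=1$, $I_j=(1+\omega_j)/2$ for $j\le K$, and no other stock attains these bounds and has $\phi=\omega$. Lemma~\ref{lem:assouad} with $d=K$ and $\rho=\eta/4$ gives $K\sqrt T/64$.

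\subsubsection*{Part (b): indivisible stock.}
Fix integers $r\ge2$ and $\nu\ge1$, to be chosen at the end. Put
\[
q=2^r,\qquad G=\F_q^\nu,\qquad\ell=r\nu,\qquad M=|G|=2^\ell.
\]
Let $\zeta$ generate $\F_q^\times$. Choose $H\subseteq\F_q$ with $|H|=\lfloor(q-2)/\nu\rfloor+1\ge q/(2\nu)$. Choose $\cS\subseteq H^\nu$ of size $d=\min\{|H|^\nu,T\}$.

\paragraph{Step 1: the code.}
For every $\omega\in\{0,1\}^\cS$ there is a function $c:G\to\F_2$ with
\begin{equation}\label{eq:code}
\sum_{k=0}^{q-2}c(s+\zeta^kz)=\omega_s\qquad\text{for all }s\in\cS,\ z\in G.
\end{equation}
Indeed, interpolation on $H^\nu$ gives a polynomial $P$ over $\F_q$ with $P(s)=\omega_s$ on $\cS$ and total degree at most $\nu(|H|-1)\le q-2$. Every univariate polynomial of degree at most $q-2$ sums to zero over $\F_q$. In characteristic two, this gives $\sum_{x\ne0}P(s+xz)=P(s)$. Let $c$ be $P$ followed by an $\F_2$-linear map $\F_q\to\F_2$ that sends $1$ to $1$.

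\paragraph{Step 2: a reversible decoder.}
Fix an $\F_2$-basis $g_1,\dots,g_\ell$ of $G$. An \emph{input} consists of a position $s=\sum_is_ig_i\in\cS$, a label $e\in\F_2$, and arbitrary functions $c_0,\dots,c_{q-2}:G\to\F_2$. The following program acts on states $(z,\sigma)\in G\times\F_2$. For $k=0,\dots,q-2$ it executes:
\begin{enumerate}
\item the $\ell$ instructions $z\gets z+s_ig_i$, for $i=1,\dots,\ell$;
\item the \emph{read} instruction $\sigma\gets\sigma+c_k(z)$;
\item the $\ell$ instructions $z\gets z+s_ig_i$ again;
\item the instruction $z\gets\zeta z$.
\end{enumerate}
It ends with the instruction $\sigma\gets\sigma+e$. There are $L=(q-1)(2\ell+2)+1$ instructions, and $4(q-1)\le L\le4q\ell$. For every input, each instruction permutes the $2M$ states. The whole program maps
\begin{equation}\label{eq:program}
(z,0)\ \longmapsto\ \Big(z,\ e+\sum_kc_k(s+\zeta^kz)\Big).
\end{equation}
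Instruction $l$ sends a state $x$ to $\pi_l^\beta(x)$, where the maps $\pi_l^0,\pi_l^1$ do not depend on the input. The \emph{control bit} $\beta$ is $s_i$, $c_k(z)$ or $e$, as appropriate. For multiplication by $\zeta$ we take $\pi_l^0=\pi_l^1$ and control bit $0$.

\paragraph{Step 3: the network.}
We build a bipartite graph, and set $C_{ij}=0$ on its edges and $C_{ij}=1$ elsewhere. Then $f_p=pf_1$. For $0$--$1$ stock and demand, call a vertex \emph{active} if its value is $1$. By integrality of the bipartite matching polytope, $f_1$ is the size of a maximum matching on the active vertices.

Create a \emph{gate} $(l,x,\beta)$ for every instruction $l$, state $x$ and bit $\beta$. There are $4ML$ gates. The vertices and edges are as follows.
\begin{itemize}
\item Each gate has a demand class $\mathrm{in}(l,x,\beta)$ and a supply node $\mathrm{out}(l,x,\beta)$, joined by an edge.
\item For $l<L$, $\mathrm{out}(l,x,\beta)$ is joined to $\mathrm{in}(l+1,\pi_l^\beta(x),\beta')$ for both bits $\beta'$.
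\item For each $z\in G$, a supply node called a \emph{source} is joined to both classes $\mathrm{in}(1,(z,0),\beta)$. A demand class called a \emph{sink} is joined to each $\mathrm{out}(L,x,\beta)$ with $\pi_L^\beta(x)=(z,0)$.
\item Each gate has a \emph{leaf}. For a read gate, the leaf is a supply node joined only to the gate's in-vertex. For any other gate, it is a demand class joined only to the gate's out-vertex.
\end{itemize}
A gate is \emph{open} if its in-vertex and out-vertex are active and its leaf is not. It is \emph{closed} if its leaf and the leaf's neighbor are active and its third vertex is not.

To represent an input, activate all sources and sinks. Open the gate $(l,x,\beta)$ if $\beta$ is the control bit of instruction $l$ at state $x$, and close it otherwise. Read gates are opened and closed by stock alone, and the other gates by demand alone. The resulting stock $I^c$ thus depends only on $c=(c_k)_k$, and the resulting demand $Z^{s,e}$ depends only on $(s,e)$. We claim that
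\begin{equation}\label{eq:matching}
f_1(I^c,Z^{s,e})=4ML+\Big|\Big\{z\in G:\sum_kc_k(s+\zeta^kz)=e\Big\}\Big|.
\end{equation}
Deleting a degree-one vertex together with its neighbor lowers the matching number by exactly one. The $2ML$ closed gates can therefore be deleted, and they contribute $2ML$. Since every instruction is a permutation, what remains is a disjoint union of $2M$ paths, one for each initial state. Each path has $2L$ gate vertices. It also has a source if it starts with $\sigma=0$, and a sink if it ends with $\sigma=0$. Its matching number is $L+1$ if it has both, and $L$ otherwise. Now \eqref{eq:program} gives \eqref{eq:matching}.

\paragraph{Step 4: costs and demand laws.}
The seller may choose any $0$--$1$ stock, so we add incentives to choose one of the form $I^c$. For each $k$ and $z$, four gates belong to the read of $c_k(z)$, one for each pair $(\sigma,\beta)$. They own eight supply nodes, which we call a \emph{switch}. The value $c_k(z)=0$ is represented by stocking four of these nodes, and $c_k(z)=1$ by stocking the other four.

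Arrange the eight nodes in a cyclic order that alternates between the two groups. For each consecutive pair, add a \emph{test class} joined to just those two nodes. Color the eight test classes red and blue alternately. Test classes have zero demand in $Z^{s,e}$, so \eqref{eq:matching} still holds. Each switch node has stocking cost $4/9$, and all other supply nodes are free.

Each side of the graph has at most $8ML+M+8(q-1)M\le11ML\le44Mq\ell$ vertices. If $44Mq\ell\le K$, we reach sizes $m$ and $n$ by adding isolated free nodes and isolated classes with $Z_j=0$.

Let $\eta=\frac12\sqrt{d/T}\le\frac12$. For $\omega\in\{0,1\}^\cS$, define the law $P_\omega$ of $Z$ as follows.
\begin{itemize}
\item With probability $4/9$, $Z$ is the indicator vector of all red test classes.
\item With probability $4/9$, $Z$ is the indicator vector of all blue test classes.
\item With probability $1/9$, $Z=Z^{s,e}$. Here $s$ is uniform on $\cS$, and $e=\omega_s$ with probability $(1+\eta)/2$.
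\end{itemize}
Neighboring laws have divergence at most $4\eta^2/(9d)\le1/(4T)$.

\paragraph{Step 5: reduction to the actions $(I^c,1)$.}
We transform an arbitrary action $(I,p)$ in three moves. The moves do not depend on $\omega$, and none lowers the expected profit under any $P_\omega$.

First, stock every free node.

Second, raise the price to $1$. At least $3ML$ gates are not read gates, and under $Z^{s,e}$ each of them now contains an edge between active vertices. So $F:=\E f_1(I,Z)\ge ML/3$. At most $11ML$ classes are not isolated. By the Lipschitz bound,
\[
\E f_p(I,D(p))\le p\Big(F+\frac{11ML}{40}(1-p)\Big)\le p(2-p)F\le F.
\]

Third, repair the switches one at a time. Test classes of the same color have disjoint neighborhoods. The expected test revenue of a switch, minus its stocking cost, is therefore
\[
\frac49\sum_{\{i,i'\}}\Big(\min\{1,I_i+I_{i'}\}-\frac{I_i+I_{i'}}2\Big)=\frac29\,\big|\{\{i,i'\}:I_i\ne I_{i'}\}\big|,
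\]
where $\{i,i'\}$ ranges over its eight consecutive pairs. The count on the right is even, and it equals $8$ only for the two patterns that represent a value of $c_k(z)$. Replacing any other pattern by the one for $c_k(z)=0$ thus gains at least $4/9$. The replacement removes stock from at most four nodes. It loses at most four sales in each scenario $Z^{s,e}$, which is at most $4/9$ in expectation.

The result is an action $(I^c,1)$, with $c$ determined by $I$.

\paragraph{Step 6: the regret.}
For this $c$, let $\phi_s(I)$ be the fraction of $z\in G$ with $\sum_kc_k(s+\zeta^kz)=1$. The count in \eqref{eq:matching} equals $M(1-|\phi_s(I)-e|)$. All stocks $I^c$ have the same cost and the same test revenue. Averaging over $(s,e)$ therefore gives
\[
Q_\omega(I^c,1)=Q_0+\frac{M\eta}{9d}\norm{\phi(I)-\omega}_1,
\]
where $Q_0$ does not depend on $c$. Taking every $c_k$ equal to the function in \eqref{eq:code} makes the last term zero, so $Q_\omega^\star\le Q_0$. By Step 5, Lemma~\ref{lem:assouad} applies with $\rho=M\eta/(9d)$. It gives
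\begin{equation}\label{eq:lower}
\max_\omega\E_\omega R_T\ge\frac{M\sqrt{dT}}{72}.
\end{equation}

\paragraph{Step 7: the parameters.}
Put $E=\sqrt{\log K\log\log K}$ and $\nu=\lceil\sqrt{\log K/\log\log K}\rceil$. Let $r$ be the largest integer with
\[
44Mq\ell=44\,r\nu\,2^{r(\nu+1)}\le K.
\]
For large $K$ we have $r\ge2$. Moreover $r\le(\log_2K)/\nu=O(E)$ and $\nu\log(2\nu)=O(E)$. Maximality of $r$ gives $K<44(r+1)\nu2^{r+\nu+1}M$. Hence
\[
M\ge Ke^{-O(E)},\qquad|H|^\nu\ge M(2\nu)^{-\nu}\ge Ke^{-O(E)}.
\]
It follows that $d\ge e^{-O(E)}\min\{K,T\}$. Substituting into \eqref{eq:lower} proves part (b). \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
The lower bounds are Theorem~\ref{thm:lower}. On a unit-scale instance, $W\le2K$ and one round has regret at most $2m$. Apply Theorem~\ref{thm:main} with $\delta=1/(2mT)$. The failure event adds at most $1$ to the expected regret. This gives the upper bound for convex sets, and the general upper bound when $T\ge K$. When $T<K$, always choosing a cheapest inventory has regret at most $WT\le2KT$. \qed

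\end{document}
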